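\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}{\mathrm{mf}}
\newcommand{\tW}{\widetilde W}

\begin{document}

\title{Exact Limit and Sharp Heavy-Traffic Asymptotics\\ for a Model of Job Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spreading a job over several servers is a standard way to shorten its response time. We study a model of Ganesh and Mukhopadhyay in which jobs with exponential sizes of unit mean arrive as a Poisson process of rate $n\lambda$, and each is served simultaneously by $d$ randomly chosen processor-sharing servers out of $n$. They showed that a heuristic mean-field approximation of this system has mean occupancy $O(L)$ as $\lambda\to1$, where $L=\log(1/(1-\lambda))$. We analyse the system itself. For fixed $d\ge2$ and $\lambda\in(0,1)$, we identify the limit of the stationary occupancy distribution as $n\to\infty$, and show that it never equals the conjectured one. For fixed $d\geq 2$ and $\epsilon>0$, we prove that the mean occupancy is
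\[
\frac{d-1}{d-1-\log d}\Bigl(L-\frac12\log\frac{2\pi L}{d-1-\log d}+I_d\Bigr)+o(1)
\]
as $\lambda\to1$, uniformly over $n\ge(1-\lambda)^{-2-\epsilon}$. The constant $I_d$ is explicit and positive. The mean-field approximation satisfies the same formula with $I_d$ deleted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ unit-speed servers, each of which divides its capacity equally among the jobs it holds. Jobs form a Poisson stream of rate $n\lambda$, with $\lambda<1$, and have independent exponential sizes of mean one. Every job is placed on a uniformly random set of $d$ servers, and departs once their combined work on it reaches its size. We want to know how many jobs a server holds in equilibrium when $n$ is large. By Little's law, the mean of this number is $d\lambda$ times the mean response time.

Ganesh and Mukhopadhyay~\cite{GM} proposed this model to measure what a small amount of parallelism can achieve in a data centre. For $d=1$ the mean occupancy is $\lambda/(1-\lambda)$. For $d\ge2$ they approximated a server by a birth--death chain. Their main theorem bounds the mean of this chain, for $\lambda$ near $1$, by $L/c_d$, where
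\[
L=\log\frac1{1-\lambda},\qquad c_d=\frac{2d-3}{2(d-1)}\log\frac{4d}{4d-1}.
\]
They conjectured that the approximation becomes exact as $n\to\infty$. For the system itself they proved the bound $\lambda/(1-\lambda)$, which is exponentially larger.

We show that the conjecture is false at every load, but that the logarithmic scaling is true. Moreover, we determine the mean occupancy of the large system in heavy traffic up to an additive $o(1)$.

\subsection{Contributions}

In Section~\ref{sec:limit} we define a single-server fluid process by a fixed-point equation, and state our two theorems. Theorem~\ref{thm:limit} says that the limiting occupancy is a Poisson variable whose random mean is the fluid level. Theorem~\ref{thm:heavy}, the main result, is the heavy-traffic expansion. For $d=2$ its leading coefficient is $1/(1-\log2)\approx3.26$, whereas $1/c_2\approx14.98$.

In Section~\ref{sec:poisson} we show that, for every $n$, the stationary state is a vector of conditionally independent Poisson variables. Their means form a fluid system in which any two servers interact only weakly, although servers sharing a job interact strongly in the original system. In Section~\ref{sec:conv} we compare the fluid system with independent servers, directly in equilibrium, and obtain the limit. In Section~\ref{sec:inexact} we disprove the conjecture.

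In Section~\ref{sec:heavy} we derive the expansion for the limit. In Section~\ref{sec:uniform} we transfer it to all systems with at least $(1-\lambda)^{-2-\epsilon}$ servers.

\subsection{Related work}

With exponential sizes, the model has the same Markov chain as the redundancy-$d$ system with independent copies, cancellation on completion and processor sharing (PS). Its stability for $\lambda<1$ is proved in~\cite{anton,GM}. The closest later work is that of Gast and Van Houdt~\cite{GVH}. They obtained the same birth--death approximation, expressed its fixed point through the incomplete gamma function, and refined it by pair and triplet approximations. Their simulations indicate that none of the three is asymptotically exact, and they left the exact limit open. They attribute the error to a dependence that builds up between the servers of a job as it ages. Section~\ref{sec:inexact} turns this explanation into a proof. We know of no earlier logarithmic upper bound for the PS system itself.

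More is known for first-come-first-served servers. Gardner {\em et al.}~\cite{gardner} computed the mean response time of redundancy-$d$ from a product form. Asymptotic independence for other load-balancing and redundancy models is proved in~\cite{bramson,shneer}, and logarithmic heavy-traffic limits for several power-of-$d$ policies are derived in~\cite{hellemans}.

Several ideas that we use are classical. Writing a particle system as a Poisson mixture goes back to Gardiner and Chaturvedi~\cite{gardiner}, and is an intertwining in the sense of~\cite{rogers}. Coupling with independent copies of a nonlinear process is the method of~\cite{sznitman}. Our comparison lemma uses the argument of Crandall and Tartar~\cite{crandall}, which derives $L^1$ contraction from order preservation. It also uses the observation, made in~\cite{bramson} and~\cite[Lemma~1]{GM}, that the distance between coupled systems is dissipated at idle servers.

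\section{System Model and Notation}\label{sec:model}

Fix $d\ge2$, and let $n\ge d$ and $\lambda\in(0,1)$. We write
\[
b=d\lambda,\qquad \alpha=\frac1{d-1},\qquad \beta_n=b\Big/\binom{n-1}{d-1}.
\]
A {\em class} is a $d$-element subset $i$ of $[n]$. Let $X^n_i(t)$ be the number of jobs placed on the set $i$, and let $Q^n_j(t)=\sum_{i\ni j}X_i^n(t)$ be the queue length of server $j$. Jobs of each class arrive at rate $\beta_n$. Since sizes are exponential, departures can be generated by giving each server a Poisson clock of rate one. When its clock rings, a non-empty server picks one of its jobs uniformly at random, and that job leaves the system.

The chain $X^n$ is positive recurrent~\cite[Theorem~2]{GM}. We write $Q^n_j$ for the stationary queue lengths, and $Q^n=Q^n_1$. Equating arrival and departure rates gives $\prob(Q^n=0)=1-\lambda$. The approximation of~\cite{GM} to the law of $Q^n$ is
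\begin{equation}\label{eq:mf}
\pi^{\mf}_k=(1-\lambda)\prod_{l=1}^k\frac{b}{1+l(d-1)\lambda/m^{\mf}},\qquad k\ge0,
\end{equation}
where $m^{\mf}=m^{\mf}(\lambda)$ is the unique positive number for which these terms sum to one. It is also the mean of $\pi^{\mf}$ \cite[Theorem~1]{GM}. The letter $\pi$ without indices is the usual constant.

Throughout, $Z$ is a unit exponential variable independent of everything else, $x^\pm=\max(\pm x,0)$, and
\[
p_k(w)=e^{-w}\frac{w^k}{k!},\qquad v(w)=\E\min(Z/w,1)=\frac{1-e^{-w}}{w},\qquad v(0)=1.
\]
The function $v$ is strictly decreasing and $1$-Lipschitz, and $1/(1+w)\le v(w)\le1/w$. For a non-negative vector or finite measure $x$ of total mass $|x|$, and for $z>0$, put $T_zx=(1-z/|x|)^+x$, with $(1-z/0)^+=0$. Then
\begin{equation}\label{eq:T}
x\le y\ \Rightarrow\ T_zx\le T_zy,\qquad |T_zx|=(|x|-z)^+,\qquad \E|T_Zx|=|x|-1+e^{-|x|}.
\end{equation}

Let $\xi=\xi_1,\xi_2,\ldots$ be independent Poisson processes on $\Reals\times(0,\infty)$ with intensity $dt\,e^{-z}dz$. A point $(t,z)$ of $\xi_j$ is a ring of clock $j$ at time $t$ with an exponential mark $z$. Processes driven by these points are taken to be predictable, so the value at time $t$ does not include the effect of a ring at time $t$. For a stationary process we omit the time argument when it is $0$. When we appeal to {\em stationarity} of an integrable process with integrable drift and jumps, we mean that its mean drift and its mean rate of change by jumps add up to zero.

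\section{Exact mean-field analysis}\label{sec:limit}

Call a process $V=(V(t),t\in\Reals)$ {\em admissible} if $V(t)$ is a fixed bounded, non-negative, measurable function of the points of $\xi$ strictly before time $t$, shifted in time by $-t$. For such $V$ define
\begin{equation}\label{eq:Phi}
\begin{gathered}
K_V(s,t)=\prod_{(r,z)\in\xi:\ s\le r<t}\Bigl(1-\frac z{V(r)}\Bigr)^+,\qquad H_V(a)=\E K_V(0,a),\\
\Phi V(t)=b\int_0^\infty K_V(t-a,t)\,H_V(a)^{d-1}\,da.
\end{gathered}
\end{equation}
The interpretation is that fluid enters a server at rate $b$, and that a ring with mark $z$ removes up to $z$ units, in equal proportion from fluid of all ages. The factor $K_V$ is the fraction that survives the rings of this server. The factor $H_V^{d-1}$ accounts for the other $d-1$ servers that hold the same fluid.

A ring at time $t$ multiplies $K_V(0,\cdot)$ by a factor of conditional mean $1-v(V(t))$. Hence
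\begin{equation}\label{eq:mart}
\E\Bigl[K_V(0,t)\exp\int_0^tv(V(s))\,ds\Bigr]=1.
\end{equation}
It follows that $e^{-t}\le H_V(t)\le e^{-t\,v(\sup V)}$. So $\Phi V$ is again admissible. The map $\Phi$ is also order preserving.

\begin{theorem}\label{thm:limit}
For every $d\ge2$ and $\lambda\in(0,1)$, the following statements hold.
\begin{enumerate}
\item The equation $W=\Phi W$ has an admissible solution, which is unique up to null sets.
\item For each fixed $r$, the vector $(Q^n_1,\ldots,Q^n_r)$ converges in law as $n\to\infty$ to a vector of independent variables with distribution $\pi^\infty_k=\E p_k(W)$. Also, $\E Q^n\to m(\lambda):=\E W$.
\item The distributions $\pi^\infty$ and $\pi^{\mf}$ are different.
\end{enumerate}
\end{theorem}

To state the expansion, put $\kappa_d=1-(\log d)/(d-1)$ and
\begin{equation}\label{eq:I}
u(x)=\int_0^1 s^{1+\alpha}\Bigl(\frac{x}{1-s+sx}\Bigr)^{\alpha}ds,\qquad
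I_d=\int_0^1\frac{x\,\bigl(1-(2+\alpha)u(x)\bigr)}{1+(d-1)x}\,dx.
\end{equation}
For $x,s<1$ we have $x<1-s+sx$. Therefore $u(x)<1/(2+\alpha)$ for $x<1$, and $I_d>0$.

\begin{theorem}\label{thm:heavy}
Fix $d\ge2$. The following statements hold as $\lambda\to1$.
\begin{enumerate}
\item The limiting mean queue length satisfies
\[
m(\lambda)=\frac1{\kappa_d}\Bigl(L-\frac12\log\frac{2\pi L}{d-1-\log d}+I_d\Bigr)+o(1).
\]
\item The error of the birth--death approximation satisfies $m(\lambda)-m^{\mf}(\lambda)\to I_d/\kappa_d>0$.
\item For every $\epsilon>0$, we have $\sup\{|\E Q^n-m(\lambda)|:\ n\ge(1-\lambda)^{-2-\epsilon}\}\to0$.
\end{enumerate}
\end{theorem}

For $d=2$ the integral evaluates to $I_2=\frac58+\frac12\log2-\frac{3\pi^2}{32}$, so the limiting error is about $0.151$ jobs per server.

\begin{remark}
Part 3 needs a polynomial lower bound on $n$. The total number of jobs dominates an $M/M/1$ queue with arrival rate $n\lambda$ and service rate $n$, so $\E Q^n\ge d\lambda/(n(1-\lambda))$. The exponent $2+\epsilon$ therefore cannot be replaced by any number less than $1$.
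\end{remark}

\section{Poisson representation and uniform bounds}\label{sec:poisson}

In this section we bound the queue lengths uniformly in $n$, and then replace the jobs by fluid.

\begin{lemma}\label{lem:geom}
For all $n$ and $k$, we have $\prob(Q^n\ge k)\le\lambda^k$.
\end{lemma}

\begin{proof}
Let $k\ge1$. In equilibrium, a queue jumps from $l-1$ to $l$ as often as from $l$ to $l-1$. Summing over $l\ge k$ and over servers gives
\[
nb\,\prob(Q^n\ge k-1)=\E\sum_{i:X_i^n>0}X^n_i\Bigl(\sum_{j\in i}\frac1{Q^n_j}\Bigr)\Bigl(\sum_{j\in i}1(Q^n_j\ge k)\Bigr).
\]
The terms of the two inner sums are oppositely ordered. By Chebyshev's sum inequality, the product of these sums is at least $d\sum_{j\in i}1(Q_j^n\ge k)/Q^n_j$. So the right side is at least $nd\,\prob(Q^n\ge k)$, and the claim follows by induction.
\end{proof}

The {\em fluid system} has a level $w_i(t)\ge0$ for each class $i$, which grows at the constant rate $\beta_n$. At a point $(t,z)$ of $\xi_j$, the map $T_z$ is applied to the vector $(w_i)_{i\ni j}$. Let $W^n_j(t)=\sum_{i\ni j}w_i(t)$ and $W^n=W^n_1(0)$.

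\begin{proposition}\label{prop:poisson}
The fluid system has a stationary version determined by the past of $\xi_1,\ldots,\xi_n$. The stationary law of $X^n$ is that of a vector whose entries, given $w(0)$, are independent and Poisson with means $w_i(0)$. In particular, for integers $p\ge1$,
\begin{equation}\label{eq:moments}
\E e^{-W^n}=1-\lambda,\qquad \E (W^n)^p\le p!\,(1-\lambda)^{-p}.
\end{equation}
\end{proposition}

\begin{proof}
Start both systems empty and condition on the ring times. We show by induction over the rings that $X^n(t)$ is a Poisson mixture with means $w(t)$. Arrivals between rings clearly preserve this property.

Suppose that clock $j$ rings when the entries are independent Poisson variables with means $w_i$. The jobs at $j$ then consist of a Poisson$(W_j^n)$ number $N$ of independent class labels, with probabilities $w_i/W^n_j$. They are independent of all other jobs. Deleting a uniformly chosen one leaves $(N-1)^+$ independent labels with the same probabilities. Realise $N$ as the number of points of a unit Poisson process in $[0,W^n_j]$, and condition on the first point $Z$ of that process. This shows that $(N-1)^+$ is Poisson with the random mean $(W^n_j-Z)^+$. The new state is therefore the Poisson mixture obtained by applying $T_Z$ to $(w_i)_{i\ni j}$, which completes the induction.

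Now start the fluid system empty at time $-\tau$. By~\eqref{eq:T}, its state at any given time increases with $\tau$. The limit is almost surely finite, because the corresponding Poisson mixtures converge to the stationary law of $X^n$. It is stationary, and it obeys the same dynamics because $T_z$ is continuous. Finally, $\E e^{-W^n}=\prob(Q^n=0)$, and $\E(W^n)^p$ is the $p$th factorial moment of $Q^n$, which Lemma~\ref{lem:geom} bounds.
\end{proof}

\section{Monotonicity and convergence to the limit}\label{sec:conv}

In this section we prove the first two parts of Theorem~\ref{thm:limit}. Given an admissible $V$, let $V_j$ and $K_j$ be the copies of $V$ and $K_V$ built from $\xi_j$. Define
\[
\tilde w_i(t)=\beta_n\int_{-\infty}^t\prod_{j\in i}K_j(s,t)\,ds,\qquad \tW=\sum_{i\ni1}\tilde w_i(0).
\]
These variables are integrable, with $\E\tW=b\int_0^\infty H_V^d=\E\Phi V$. Like $w_i$, the level $\tilde w_i$ grows at rate $\beta_n$. At a point $(t,z)$ of $\xi_j$ with $j\in i$, it is multiplied by $(1-z/V_j(t))^+$. The first lemma shows that $\tW$ is close to $W^n$ if it is close to $V$.

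\begin{lemma}\label{lem:compare}
For every admissible $V$ and either choice of sign,
\[
\E\bigl(e^{-\tW}-e^{-W^n}\bigr)^\pm\le\E\Bigl[\tW\,\bigl(v(V)-v(\tW)\bigr)^\pm\Bigr].
\]
\end{lemma}

\begin{proof}
For non-negative vectors $x$ and $y$, order preservation gives $|(T_zx-T_zy)^+|\le|T_z(x\vee y)|-|T_zy|$. By~\eqref{eq:T},
\begin{equation}\label{eq:contract}
\E|(T_Zx-T_Zy)^+|\le|(x-y)^+|-\bigl(e^{-|y|}-e^{-|x|}\bigr)^+.
\end{equation}
The process $D(t)=\sum_i(w_i(t)-\tilde w_i(t))^+$ is stationary, integrable and constant between rings. Consider a ring of clock $j$ with mark $z$, and put $x=(w_i)_{i\ni j}$ and $y=(\tilde w_i)_{i\ni j}$. These vectors become $T_zx$ and $(1-z/V_j)^+y$. Hence $D$ changes by at most
\[
|(T_zx-T_zy)^+|-|(x-y)^+|+|y|\Bigl((1-z/|y|)^+-(1-z/V_j)^+\Bigr)^+.
\]
The difference in the last bracket does not change sign as $z$ varies. So the last term has mean $|y|\,(v(V_j)-v(|y|))^+$ over the mark. By stationarity, the mean changes of $D$ add up to zero over $j$, and by symmetry they are equal. Together with~\eqref{eq:contract}, this proves the inequality with the plus sign. For the minus sign, use $\sum_i(\tilde w_i-w_i)^+$ and exchange $x$ and $y$ in~\eqref{eq:contract}.
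\end{proof}

\begin{lemma}\label{lem:lln}
Let $V$ be admissible, and suppose that $H_V(a)\le e^{-a/M}$ for all $a$, where $M\ge1$. For each $p\ge1$ there is a constant $C_p$, depending only on $p$ and $d$, such that
\[
\Bigl\|\frac{\tW}{\Phi V}-1\Bigr\|_p\le C_p\,\frac{M\log n}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
We have $\tW=b\int_0^\infty K_V(-a,0)A(a)\,da$, where $A(a)$ is the average of $\prod_{j\in J}K_j(-a,0)$ over the $(d-1)$-element subsets $J$ of $\{2,\ldots,n\}$. This is a $U$-statistic with kernel in $[0,1]$ and mean $H_V(a)^{d-1}$, and it is independent of $\xi_1$. Hoeffding's inequality~\cite[Section~5a]{hoeffding} bounds the probability that it deviates from its mean by more than $x$ by $2\exp(-2\lfloor\frac{n-1}{d-1}\rfloor x^2)$. Also $\E A(a)^p\le\E A(a)$. Hence
\[
\Delta(a):=\|A(a)-H_V(a)^{d-1}\|_p\le\min\bigl(C_pn^{-1/2},\,2e^{-a/(pM)}\bigr).
\]
After enlarging $C_p$, both $\sup\Delta$ and $\int_0^\infty\Delta$ are at most $\zeta=C_pMn^{-1/2}\log n$. Since $H_V(a)\ge e^{-a}$,
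\[
\int_0^t\Delta\le\zeta\min(t,1)\le e^d\zeta\int_0^tH_V^{d-1}\qquad\text{for } 0\le t\le\infty.
\]
The function $a\mapsto K_V(-a,0)$ is non-increasing, so it is a mixture of indicators of intervals $[0,t)$, up to a null set. Minkowski's inequality, applied conditionally on $\xi_1$, now gives
\[
\E\bigl[|\tW-\Phi V|^p\bigm|\xi_1\bigr]^{1/p}\le b\int_0^\infty K_V(-a,0)\Delta(a)\,da\le e^d\zeta\,\Phi V.
\]
As $\Phi V$ is positive and determined by $\xi_1$, the lemma follows.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:limit}, parts 1 and 2}:
Let $V$ be admissible with $V\le\Phi V$. By Lemma~\ref{lem:lln}, $\tW\to\Phi V$ in $L^2$ as $n\to\infty$. Moreover, $(v(V)-v(\tW))^-\le(V-\tW)^+\le|\Phi V-\tW|$. So Lemma~\ref{lem:compare} with the minus sign shows that $(\Phi V-W^n)^+\to0$ in probability. This variable is bounded, and~\eqref{eq:moments} yields
\begin{equation}\label{eq:fourth}
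\E V^4\le\E(\Phi V)^4\le24(1-\lambda)^{-4}.
\end{equation}
Let $\bar V_t$ be the average of $V$ over $[0,t]$. Jensen's inequality gives $\int_0^tv(V(s))\,ds\ge t/(1+\bar V_t)$. By~\eqref{eq:mart},
\[
H_V(t)\le e^{-\sqrt t}+\prob(1+\bar V_t>\sqrt t)\le e^{-\sqrt t}+t^{-2}\,\E(1+V)^4.
\]
With~\eqref{eq:fourth}, this shows that $\Phi V\le b\int_0^\infty H_V$ is bounded by a constant depending only on $d$ and $\lambda$.

The iterates $0\le\Phi0\le\Phi^20\le\cdots$ are therefore uniformly bounded. Their limit $W$ is admissible. By monotone convergence, $W=\Phi W$ for every locally finite configuration of rings.

Now take $V$ to be any admissible fixed point. Then $\tW\to V$ in $L^2$, and Lemma~\ref{lem:compare} with both signs gives $W^n\to V(0)$ in probability. This proves uniqueness. By symmetry, $W_j^n(0)$ converges in probability to the copy of $W(0)$ built from $\xi_j$, and these copies are independent. The means converge by~\eqref{eq:moments}. Finally, the classes that contain two given servers have total mean level $\frac{d-1}{n-1}\E W^n\to0$. Part 2 now follows from Proposition~\ref{prop:poisson}. \qed

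\section{Inexactness of the birth--death approximation}\label{sec:inexact}

In this section we derive balance equations for $\pi^\infty$ and compare them with those of $\pi^{\mf}$. From now on, write $K=K_W$, $H=H_W$, $m=m(\lambda)$ and $\pi_k=\pi^\infty_k$. Note that $W>0$ and $\pi_0=1-\lambda$.

For $t\ge0$, let $\prob_t$ be the probability measure with density $K(0,t)/H(t)$ with respect to $\prob$, and let $\E_t$ be its expectation. Since $H'(t)=-\E[K(0,t)v(W(t))]$, the hazard rate of $H$ is the continuous function
\begin{equation}\label{eq:h}
h(t):=-H'(t)/H(t)=\E_t\,v(W(t)).
\end{equation}
As $W$ is bounded, $M:=1/\inf_th(t)$ lies in $[1,\infty)$. We have $H(a)\le e^{-a/M}$, and hence $W\le b\alpha M\le2M$.

The fluid present at time $t$ has the age measure $\nu_t(da)=bK(t-a,t)H(a)^{d-1}da$, whose mass is $W(t)$. A ring with mark $z$ applies $T_z$ to this measure. Between rings, fluid enters at age $0$ at rate $b$ and ages at unit speed, and fluid of age $a$ is lost at rate $g(a):=(d-1)h(a)$. Thus, for bounded $\varphi$ with a bounded continuous derivative,
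\begin{equation}\label{eq:flow}
\frac{d}{dt}\nu_t(\varphi)=b\varphi(0)+\nu_t(\varphi'-g\varphi)\qquad\text{between rings.}
\end{equation}
In particular, $W$ has drift $b-GW$, where $G(t)=\nu_t(g)/W(t)$. We also note that
\begin{equation}\label{eq:integrals}
b\int_0^\infty H^d=m,\qquad b\int_0^\infty hH^d=\lambda,\qquad \E[GW]=(d-1)\lambda.
\end{equation}

For $k\ge1$, the Poisson weights satisfy
\begin{equation}\label{eq:p}
p_k'=p_{k-1}-p_k,\qquad wp_{k-1}(w)=kp_k(w),\qquad \E p_k((w-Z)^+)=p_{k+1}(w).
\end{equation}
Write $\E^{(k)}[\,\cdot\,]=\E[\,\cdot\;p_k(W)]/\pi_k$, which is the expectation given that the queue length is $k$. Stationarity of $\sum_{l\ge k}p_l(W(t))$ gives $\E[(b-GW)p_{k-1}(W)]=\pi_k$. Equivalently,
\begin{equation}\label{eq:balance}
b\pi_{k-1}=a_k\pi_k,\qquad\text{where } a_k=1+k\,\E^{(k)}G,\quad k\ge1.
\end{equation}

\noindent{\em Proof of Theorem~\ref{thm:limit}, part 3}:
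We first check that $h$ is not constant. Since $\E v(W(t))=h(0)$,
\[
H(t)\bigl(h(0)-h(t)\bigr)=\E\bigl[(1-K(0,t))\,(v(W(t))-h(0))\bigr].
\]
The integrand vanishes if $[0,t)$ contains no ring, and two or more rings have probability $O(t^2)$. So, as $t\to0$, the right side divided by $t$ tends to
\[
\E\bigl[\min(Z/W,1)\bigl(v((W-Z)^+)-h(0)\bigr)\bigr]>\E\bigl[v(W)(v(W)-h(0))\bigr]=\operatorname{Var}v(W)\ge0.
\]
Thus $h(t)<h(0)$ for small $t>0$.

By~\eqref{eq:balance} and~\eqref{eq:h},
\[
\sum_{k\ge1}\frac{b\pi_{k-1}-\pi_k}{k}=\E[G(1-e^{-W})]=\E[\nu_0(g)v(W)]=(d-1)\,b\int_0^\infty h^2H^d.
\]
By~\eqref{eq:integrals} and the Cauchy--Schwarz inequality, this exceeds $(d-1)\lambda^2/m$. The inequality is strict because $h$ is not constant. For $\pi^{\mf}$, formula~\eqref{eq:mf} shows that the same sum equals $(d-1)\lambda^2/m^{\mf}$. If the distributions were equal, then so would be their means, and we would have a contradiction. \qed

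\section{Heavy-traffic asymptotics}\label{sec:heavy}

In this section we prove the first two parts of Theorem~\ref{thm:heavy}. Throughout, $\lambda$ is close to $1$. Constants depend only on $d$ and on any parameters indicated, and estimates are uniform in $t\ge0$.

The plan is to compute $\pi_0=1-\lambda$ in terms of $m$ from~\eqref{eq:balance}. This involves a product of about $m$ factors $a_k$, so we need $\E^{(k)}G$ to within $o(m^{-2})$. Lemma~\ref{lem:conc} shows that the fluid level is concentrated. Lemma~\ref{lem:hazard} uses this to expand $g$. Lemma~\ref{lem:age} then describes the ages of the fluid when the queue is atypically short.

We use two facts about square-integrable functions $F$ and $F'$ of a Poisson process. Let $D_{r,z}F$ be the change in $F$ caused by adding the point $(r,z)$. The Harris--FKG inequality~\cite[Theorem~20.4]{LPbook} says that $F$ and $F'$ have non-negative covariance if $DF\ge0$ and $DF'\ge0$. The Clark--Ocone formula~\cite[Theorem~1.1]{LP} says that
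\[
F-\E F=\int\E[D_{r,z}F\mid\mathcal F_r]\;\hat\xi(dr,dz),
\]
where $\hat\xi$ is the compensated process and $\mathcal F_r$ is generated by the points strictly before time $r$.

\begin{lemma}\label{lem:conc}
As $\lambda\to1$, we have $m\to\infty$ and, eventually, $M\le2m$. For every $p\ge1$ and every bounded measurable $\varphi$,
\begin{equation}\label{eq:conc}
\|\nu_t(\varphi)-\E\nu_0(\varphi)\|_{L^p(\prob_t)}\le C_p\|\varphi\|_\infty\sqrt m.
\end{equation}
\end{lemma}

\begin{proof}
Add a point $(r,z)$ to $\xi$. The function $g$ is deterministic and does not change. Just after time $r$, the measure $\nu$ is lowered by a positive measure of mass at most $z$. By~\eqref{eq:T}, later rings keep the difference positive and do not increase its mass. Between rings its mass decays at rate at least $1/M$. Hence, for $\|\varphi\|_\infty\le1$,
\begin{equation}\label{eq:addone}
D_{r,z}W(t)\le0,\qquad |D_{r,z}\nu_t(\varphi)|\le ze^{-(t-r)/M}\,1(r<t).
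\end{equation}
In particular, adding a point decreases $K(0,t)$ and increases $v(W(t))$. The Harris--FKG inequality and~\eqref{eq:h} give $h(t)\le h_0:=h(0)$. By~\eqref{eq:balance}, $\pi_k\le(1-\lambda)d^k$. Therefore $h_0=\sum_k\pi_k/(k+1)\to0$, and $M\ge1/h_0\to\infty$.

By~\eqref{eq:addone}, the Clark--Ocone integrand of $\nu_t(\varphi)$ is $e^{-(t-r)/M}\psi(r,z)1(r<t)$, where $\psi$ is predictable and $|\psi|\le z$. Fubini's theorem gives
\begin{equation}\label{eq:mixture}
\nu_t(\varphi)-\E\nu_0(\varphi)=\int_0^\infty\frac{e^{-s/M}}{M}N_s\,ds,\qquad N_s=\int_{[t-s,t)\times(0,\infty)}\psi\,d\hat\xi.
\end{equation}
For $0<\theta\le1/2$, the exponential supermartingale of a compensated Poisson integral yields
\[
\E[e^{\pm\theta N_s}\mid\mathcal F_{t-s}]\le\exp\Bigl(s\int_0^\infty(e^{\theta z}-1-\theta z)e^{-z}dz\Bigr)\le e^{2\theta^2s}.
\]
Now $K(0,t)\le K(0,(t-s)^+)$. The latter variable is $\mathcal F_{t-s}$-measurable, and its mean is at most $e^{sh_0}H(t)$ because $h\le h_0$. Taking $\theta=\sqrt{h_0}/2$, we obtain $\E_te^{\theta|N_s|}\le2e^{2sh_0}$. It follows that $\|N_s\|_{L^p(\prob_t)}\le C_p(1+sh_0)/\sqrt{h_0}$. Since $Mh_0\ge1$, Minkowski's inequality in~\eqref{eq:mixture} gives
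\begin{equation}\label{eq:rough}
\|\nu_t(\varphi)-\E\nu_0(\varphi)\|_{L^p(\prob_t)}\le C_pM\sqrt{h_0}.
\end{equation}

It remains to bound $M$ and $h_0$. By~\eqref{eq:h} and Jensen's inequality, $1/h(t)\le1+\E_tW(t)$. So~\eqref{eq:rough} with $\varphi=1$ gives $M\le1+m+CM\sqrt{h_0}$. Hence $M\le2m$ eventually, and $m\to\infty$. Next, \eqref{eq:rough} with $t=0$ and $p=4$ gives
\[
h_0=\E v(W)\le2/m+\prob(W<m/2)\le2/m+Ch_0^2.
\]
So $h_0\le3/m$ eventually. Substituting these bounds in~\eqref{eq:rough} proves~\eqref{eq:conc}.
\end{proof}

Put $Y=W(t)-m$. Lemma~\ref{lem:conc} shows that $W\le4m$ and that, for every $q$,
\begin{equation}\label{eq:negligible}
\prob_t(|Y|>m/2)=O_q(m^{-q}),\qquad 1-\lambda=\E e^{-W}=O_q(m^{-q}).
\end{equation}

\begin{lemma}\label{lem:hazard}
Let $\mu=(d-1)/m$. Then
\[
g(t)=\mu+\frac{1-(2+\alpha)(1-e^{-\mu t})}{m^2}+O(m^{-5/2}).
\]
\end{lemma}

\begin{proof}
Let $y_1(t)=\E_tY$ and $y_2(t)=\E_tY^2$. By~\eqref{eq:conc}, $\E_t|Y|^p=O_p(m^{p/2})$. The functions of $W$ that we expand below are bounded by powers of $m$. By~\eqref{eq:negligible}, it is therefore enough to expand them on the event $|Y|\le m/2$. Doing this in~\eqref{eq:h} gives
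\begin{equation}\label{eq:hexp}
h=\frac1m-\frac{y_1}{m^2}+\frac{y_2}{m^3}+O(m^{-5/2}).
\end{equation}
In particular, $\delta:=\|g-\mu\|_\infty=O(m^{-3/2})$. By~\eqref{eq:integrals}, the drift of $W$ at time $t$ is
\[
b-GW=\lambda-\mu Y-\rho,\qquad \rho=\nu_t(g-\mu)-\E\nu_0(g-\mu).
\]
By~\eqref{eq:conc}, $\|\rho\|_{L^2(\prob_t)}=O(\delta\sqrt m)$.

A ring changes $K(0,t)$ as well as $W(t)$. So, for smooth $f$, with $W$ and $G$ evaluated at time $t$,
\begin{equation}\label{eq:tilted}
\frac d{dt}\E_tf(W)=\E_t\bigl[(b-GW)f'(W)+Jf(W)\bigr]+h(t)\,\E_tf(W),
\end{equation}
where $Jf(w)=\E[(1-Z/w)^+f((w-Z)^+)]-f(w)$. We apply this to $f_1(w)=w-m$ and $f_2(w)=(w-m)^2$. For $W\ge m/2$, dropping the positive parts causes an error that is exponentially small in $m$. Up to this error,
\[
Jf_1(W)=-1+\frac{2-Y}{W},\qquad Jf_2(W)=-2Y+2-\frac{Y^2-4Y+6}{W}.
\]
Consequently,
\[
\E_tJf_1=-1+\frac{2-y_1}m+\frac{y_2}{m^2}+O(m^{-3/2}),\qquad
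\E_tJf_2=-2y_1+2-\frac{y_2}m+O(m^{-1/2}).
\]
Insert these in~\eqref{eq:tilted}, and use~\eqref{eq:negligible} and~\eqref{eq:hexp}. The result is
\begin{align}
y_1'&=-\mu y_1+\frac2m+\frac{y_2-y_1^2}{m^2}+O(\delta\sqrt m+m^{-3/2}),\label{eq:y1}\\
y_2'&=-2\mu y_2+2+O(m^{-1/2}).\label{eq:y2}
\end{align}
The same calculation without the weight $K$, together with stationarity of $Y^2$ under $\prob$, gives $-2\mu y_2(0)+2=O(m^{-1/2})$. So~\eqref{eq:y2} implies $y_2(t)=\alpha m+O(\sqrt m)$.

We use~\eqref{eq:y1} twice, with $y_1(0)=0$. At first it gives $y_1'=-\mu y_1+O(1/m)$, and hence $y_1=O(1)$. By~\eqref{eq:hexp}, this improves the bound on $\delta$ to $O(m^{-2})$. Then~\eqref{eq:y1} becomes $y_1'=-\mu y_1+(2+\alpha)/m+O(m^{-3/2})$, so
\[
y_1(t)=\alpha(2+\alpha)(1-e^{-\mu t})+O(m^{-1/2}).
\]
Substituting in~\eqref{eq:hexp} and using $g=h/\alpha$ completes the proof.
\end{proof}

Let $U(t)\in[0,1]$ be the average of $1-e^{-\mu a}$ under the age distribution $\nu_t(da)/W(t)$. By Lemma~\ref{lem:hazard},
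\begin{equation}\label{eq:G}
G=\mu+\frac{1-(2+\alpha)U}{m^2}+O(m^{-5/2}),
\end{equation}
with a deterministic error bound. A ring leaves $U$ unchanged unless it removes all the fluid. Between rings, \eqref{eq:flow} and the bound $\|g-\mu\|_\infty=O(m^{-2})$ give
\begin{equation}\label{eq:U}
U'=\mu(1-U)-\frac{bU}{W}+O(m^{-2}).
\end{equation}

\begin{lemma}\label{lem:age}
For every $\gamma\in(0,1)$, we have $\max_{\gamma m\le k\le m}|\E^{(k)}U-u(k/m)|\to0$ as $\lambda\to1$.
\end{lemma}

\begin{proof}
The function $u$ in~\eqref{eq:I} is smooth on $(0,\infty)$. It takes values in $[0,1]$, because its integrand $\omega(s,x)$ is at most $s$. Differentiation gives $(1-x)\partial_x\omega+\partial_s(s\omega)=(2+\alpha/x)\omega$. Integrating over $s$, we find
\begin{equation}\label{eq:ode}
(1-x)u'-(2+\alpha/x)u+1=0.
\end{equation}

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[\gamma,1]$, equals $1$ outside $(\gamma/2,2)$, and satisfies $(1-x)\chi'(x)\le0$. Fix a sign $\sigma=\pm1$ and put $c=\sigma u+\chi$. By~\eqref{eq:ode},
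\begin{equation}\label{eq:super}
(1-x)c'-(2+\alpha/x)c+\sigma\le0.
\end{equation}
Fix $\theta>0$, and define
\[
F_k=\exp\bigl(\theta(\sigma U-c(k/m))\bigr),\qquad f=\sup_{k\ge0}\E^{(k)}F_k.
\]
We shall show that $\limsup_{\lambda\to1}f\le C_\gamma$, where $C_\gamma$ does not depend on $\theta$. This suffices. Indeed, Jensen's inequality gives $\sigma(\E^{(k)}U-u(k/m))\le\theta^{-1}\log f$ for $\gamma m\le k\le m$, and $\sigma$ and $\theta$ are arbitrary.

In the rest of the proof, $O(\cdot)$ may depend on $\theta$ and $\gamma$, but $C$ depends only on $d$. We have $F_k\le1$ if $k/m\notin(\gamma/2,2)$. So we may assume that $f>1$, and that the supremum is attained at some $k$ with $x=k/m\in(\gamma/2,2)$. Below, $c$ and $c'$ are evaluated at this $x$.

We apply stationarity to $F_k\,p_k(W)$. Its drift is bounded because $p_k(W)/W=p_{k-1}(W)/k$. Since $p_k(0)=0$, we may treat $U$ as unchanged by every ring. By~\eqref{eq:p} and~\eqref{eq:U}, with all Poisson weights evaluated at $W$,
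\begin{align*}
0=\E\Bigl[F_k\Bigl\{&b\Bigl(1-\frac{\sigma\theta U}k\Bigr)p_{k-1}+\bigl(1+(k+1)G\bigr)p_{k+1}\\
&-\bigl(b+1+kG-\sigma\theta\mu(1-U)+O(m^{-2})\bigr)p_k\Bigr\}\Bigr].
\end{align*}
By~\eqref{eq:G}, $|1+lG-a_l|\le C/m$ for $l=k,k+1$. Dividing by $\pi_k$ and using~\eqref{eq:balance}, we get
\begin{equation}\label{eq:max}
\begin{aligned}
0\le{}&a_k\,\E^{(k-1)}\Bigl[F_k\Bigl(1-\frac{\sigma\theta U}k\Bigr)\Bigr]+\Bigl(b+\frac Cm\Bigr)\E^{(k+1)}F_k\\
&+\mu\,\E^{(k)}[\sigma\theta(1-U)F_k]-\Bigl(a_k+b-\frac Cm\Bigr)f+O(m^{-2}).
\end{aligned}
\end{equation}
To bound the three expectations, note that $F_k=F_{k\pm1}(1\pm\theta c'/m)+O(m^{-2})$ and $\sigma\theta U=\log F_l+\theta c(l/m)$ for every $l$. For large $m$, the definition of $f$ then gives
\begin{align*}
\E^{(k-1)}\Bigl[F_k\Bigl(1-\frac{\sigma\theta U}k\Bigr)\Bigr]&\le\Bigl(1-\frac{\theta c'}m-\frac{\theta c}k\Bigr)f+\frac1k+O(m^{-2}),\\
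\E^{(k+1)}F_k&\le\Bigl(1+\frac{\theta c'}m\Bigr)f+O(m^{-2}),\\
\E^{(k)}[\sigma\theta(1-U)F_k]&\le\theta(\sigma-c)f-f\log f.
\end{align*}
The first line uses $-F_{k-1}\log F_{k-1}\le1$, and the third uses the convexity of $y\log y$. Also, $a_k=1+(d-1)x+O(1/m)$ and $b=d+O(1/m)$. Substituting in~\eqref{eq:max} and multiplying by $\alpha m$, we obtain
\[
f\log f\le\theta f\bigl[(1-x)c'-(2+\alpha/x)c+\sigma\bigr]+Cf+\frac C\gamma+O(1/m).
\]
The square bracket is non-positive by~\eqref{eq:super}. Since $f>1$, we conclude that $\log f\le C+C/\gamma+O(1/m)$, as required.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:heavy}, parts 1 and 2}:
As in~\cite{GVH}, the normalising sum of the birth--death chain is an incomplete gamma function:
\[
S(A,y):=\sum_{k\ge0}\prod_{l=1}^k\frac{y}{1+l/A}=A\,e^{yA}(yA)^{-A}\int_0^{yA}s^{A-1}e^{-s}ds.
\]
If $A\to\infty$ and $y\to d$, the integral is asymptotic to $\Gamma(A)$. Stirling's formula then gives
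\begin{equation}\label{eq:S}
\log S(A,y)=A(y-1-\log y)+\tfrac12\log(2\pi A)+o(1).
\end{equation}

Take $A=1/\mu=\alpha m$. Let $B$ be a random integer whose distribution is proportional to the terms of $S(A,b)$. By~\eqref{eq:balance} and $\sum_k\pi_k=1$,
\begin{equation}\label{eq:norm}
\frac1{1-\lambda}=S(A,b)\,\E e^{-\Lambda_B},\qquad\text{where }\Lambda_k=\sum_{l=1}^k\log\frac{a_l}{1+l\mu}.
\end{equation}
By~\eqref{eq:G}, uniformly in $l\ge1$ and with $x=l/m$,
\[
\log\frac{a_l}{1+l\mu}=\frac1m\cdot\frac{x\,\bigl(1-(2+\alpha)\E^{(l)}U\bigr)}{1+(d-1)x}+O(m^{-3/2}).
\]
Each of these terms is $O(1/m)$, so those with $l<\gamma m$ contribute $O(\gamma)$. Applying Lemma~\ref{lem:age} and then letting $\gamma\to0$, we obtain $\Lambda_{\lfloor m\rfloor}\to I_d$. Hence $|\Lambda_B-I_d|\le C|B/m-1|+o(1)$.

For every real $s$, \eqref{eq:S} gives $\E e^{sB/m}=S(A,be^{s/m})/S(A,b)\to e^s$. So $B/m\to1$ in probability, and each of its exponential moments stays bounded. It follows that $\E e^{-\Lambda_B}\to e^{-I_d}$. By~\eqref{eq:negligible}, $(d-b)m\to0$. Thus~\eqref{eq:S} and~\eqref{eq:norm} give
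\begin{equation}\label{eq:L}
L=\kappa_dm+\tfrac12\log(2\pi\alpha m)-I_d+o(1).
\end{equation}
In particular $m\sim L/\kappa_d$. Substituting this inside the logarithm proves part 1, because $\alpha/\kappa_d=1/(d-1-\log d)$.

For part 2, \eqref{eq:mf} says that $S(A,b)=1/(1-\lambda)$ for $A=\alpha m^{\mf}/\lambda$. Since $S(A,b)\le e^{bA}$, we have $A\to\infty$. Then~\eqref{eq:S} gives $A=O(L)$, so $(1-\lambda)A\to0$. Therefore $m^{\mf}$ satisfies~\eqref{eq:L} with $I_d$ replaced by $0$. The same inversion proves part 2. \qed

\section{Uniformity in the number of servers}\label{sec:uniform}

In this section we let $n$ and $\lambda$ vary together. We squeeze the finite system between the limits at two nearby loads.

\medskip
\noindent{\em Proof of Theorem~\ref{thm:heavy}, part 3}:
Write $\eta=1-\lambda$. All estimates below are uniform in $n\ge\eta^{-2-\epsilon}$. Call a quantity {\em negligible} if it is $O(\eta^q)$ for every $q$. Fix $\gamma\in(0,1)$ and a sign, and let $V$ be the fixed point at load $\lambda'=\lambda\pm\gamma\eta$.

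We apply Section~\ref{sec:conv} at load $\lambda$ to this $V$. By~\eqref{eq:Phi}, $\Phi V=(\lambda/\lambda')V$. By Lemma~\ref{lem:conc} and part 1, the constant $M$ at load $\lambda'$ is $O(L)$, and so is $\sup V$. Put $\Theta=\tW/\Phi V-1$. Lemma~\ref{lem:lln} gives $\|\Theta\|_p=O(\eta^{1+\epsilon/3})$ for every $p$. Hence $\|\tW\|_2=O(L)$, and the event $\mathcal E=\{|\Theta|\le\gamma\eta\}$ fails with negligible probability.

On $\mathcal E$ we have $\pm(\tW-V)\le0$, because
\[
\lambda(1+\gamma\eta)\le\lambda+\gamma\eta\qquad\text{and}\qquad\lambda(1-\gamma\eta)\ge\lambda-\gamma\eta.
\]
So the integrand on the right of Lemma~\ref{lem:compare}, with the chosen sign, vanishes on $\mathcal E$. By the Cauchy--Schwarz inequality, $\E(e^{-\tW}-e^{-W^n})^\pm$ is negligible.

On $\mathcal E$ we also have $\tW\le CL$. If in addition $\pm(W^n-\tW)>\gamma$, then
\[
\bigl(e^{-\tW}-e^{-W^n}\bigr)^\pm\ge(1-e^{-\gamma})\,\eta^{C}.
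\]
Therefore $\prob(\pm(W^n-\tW)>\gamma)$ is negligible. By~\eqref{eq:moments}, $\|W^n\|_2=O(1/\eta)$. A second application of the Cauchy--Schwarz inequality gives $\pm(\E W^n-\E\tW)\le\gamma+o(1)$.

Finally, $\E W^n=\E Q^n$, and part 1 gives
\[
\E\tW=\frac\lambda{\lambda'}\,m(\lambda')=m(\lambda)-\frac{\log(1\mp\gamma)}{\kappa_d}+o(1).
\]
Using both signs and letting $\gamma\to0$ completes the proof. \qed

\section{Conclusion and Discussions}

For exponential job sizes and fixed $d\ge2$, we have identified the large-system limit of the model of~\cite{GM} and proved that it has the logarithmic delay predicted there. Its mean response time is asymptotic to $L/(d\kappa_d)$ in heavy traffic. The birth--death approximation gives the wrong distribution at every load. It nevertheless captures the first two terms of the mean queue length, and falls short by $I_d/\kappa_d$ in the limit.

Some questions remain. Our estimates do not cover system sizes between $(1-\lambda)^{-1}$ and $(1-\lambda)^{-2}$, where the fluctuations in Lemma~\ref{lem:lln} are too large compared with the spare capacity. We have shown that $m(\lambda)>m^{\mf}(\lambda)$ only for $\lambda$ near $1$, and it is natural to ask whether this holds at all loads. Finally, the Poisson representation relies on exponential job sizes, so it does not address the insensitivity suggested by the simulations in~\cite{GM}.

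\end{document}
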